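# A Diameter-Free Stability Boundary for Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong Classifier-Free Guidance (CFG) can destabilize a discretized diffusion sampler. For collinear Gaussian mixtures, Qiu et al. (2026) proved that the Euler update is non-expansive below a guidance scale proportional to $\Delta^{-2}$, where $\Delta$ is the diameter of the means. We show that this dependence is caused by states that the sampler does not visit. For a non-increasing schedule on a fine grid with high initial noise, the updates are non-expansive along the sampling trajectories whenever, to leading order and at all times $t$,

$$\omega_{\max}-1\le \frac{2(\gamma^2(t)\lambda+\sigma^2(t))}{g^2(t)\,\delta_t\,\log(1/\pi_{\min})}.$$

Here $\lambda$ is the component variance, $\delta_t$ the step size and $\pi_{\min}$ the smallest mixture weight. The means may be arranged arbitrarily in any dimension, and the constant 2 is optimal as $\pi_{\min}\to0$. The number of steps needed for stability falls from linear to logarithmic in $\Delta^2/\lambda$. The proof is non-asymptotic and rests on a Lyapunov function for the discrete sampler. With a weaker constant, the result extends to arbitrary covariance matrices and to competing classes that are wider than the target.

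## 1 Introduction

Classifier-free guidance [Ho and Salimans, 2022] runs a diffusion sampler with the extrapolated score

$$\nabla\log p_t(x\mid y)+(\omega-1)\big(\nabla\log p_t(x\mid y)-\nabla\log p_t(x)\big).$$

A large scale $\omega$ makes the dynamics stiff, so a finite step can overshoot and drive nearby samples apart. Qiu et al. [2026] call the states where this happens the *pushing set*. They consider Gaussian mixture models (GMMs) with a shared covariance, whose means lie on one eigenline of that covariance, with eigenvalue $\lambda$. Their Theorem 4.6, with the constant from their Appendix A.3, shows that the pushing set is empty if

$$0\le\omega(t)-1\le\omega_{\rm upper}(t)=\frac{16(\gamma^2(t)\lambda+\sigma^2(t))^2}{\gamma^2(t)g^2(t)\,\delta_t\,\Delta^2}. \tag{1}$$

This condition deteriorates as the classes become easier to tell apart. A single remote class forces $\omega_{\rm upper}$ toward zero, even if no sample comes near it at late times. Yet (1) is exact for two components, so its dependence on $\Delta$ cannot be removed while all states are considered. This leads to the question:

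> *How strong can guidance be before the sampler actually enters the pushing set?*

We show that the answer is governed by the logarithm of the mixture weights.

### 1.1 Our Contribution

**A monotone quantity for the discrete sampler.** The squared norm of the guided score, minus a multiple of the relative entropy of the posterior, decreases at each step. This bounds the posterior variance along a trajectory independently of the geometry (Lemma 4.3).

**A diameter-free boundary with a sharp constant.** Theorem 4.4 treats the Euler scheme of Qiu et al. without collinearity. At the end of sampling its leading term exceeds (1) by the unbounded factor $\Delta^2/(8\lambda\log(1/\pi_{\min}))$. Unlike (1), it concerns the visited states and depends on the past of the schedule. Proposition 4.2 and Theorem 4.6 show that both features are unavoidable and that the constant is asymptotically optimal.

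**Unaligned and unequal covariances.** Theorem 4.7 also removes alignment and weakens the shared covariance to $\Sigma_i\succeq\Sigma_y$. It covers mixtures for which no $\omega>1$ is globally non-expansive.

## 2 Related Work

One line of work describes the continuous guided flow. Chidambaram et al. [2024] show that strong guidance displaces samples of a two-component GMM by order $\sqrt\omega$. Pfrommer et al. [2026] compute the guided law when the conditional is a common-radius mixture and the unconditional is Gaussian. For discretized samplers, Wu et al. [2024] discovered that strong guidance splits the middle component of a three-component GMM. Cao et al. [2026] study robustness of the support under sufficiently fine discretization.

Two ideas from other settings inform our argument. For unguided sampling, Li et al. [2025] control the score Jacobian of a GMM by logarithmic factors on states typical of the noised data. Strongly guided samples need not be typical, so we require a deterministic substitute. Freund et al. [2013] and Ji and Telgarsky [2021] view descent on exponential losses as mirror descent on softmax weights. We use this viewpoint for a potential that changes with the noise level.

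The closest results are those of Qiu et al. [2026] and Zhang [2026]. We take the whitened dynamics, the Euler scheme and the pushing set from the former. Zhang proves sharp step thresholds of order $1/\omega$ when the conditional and unconditional laws are commuting Gaussians, so that the dynamics are linear. Zhang also monitors the norm of the guided noise prediction, which corresponds to the first term of our Lyapunov function. We know of no earlier diameter-free non-expansiveness theorem for discretized guidance on general mixtures.

## 3 Preliminaries

**Diffusion and data.** The forward process $dX_t=f(t)X_t\,dt+g(t)\,dB_t$ has transition law $\mathcal N(\gamma(t)X_0,\sigma^2(t)I)$. Put $s=\sigma^2/\gamma^2$, so that $\dot s=g^2/\gamma^2$, and assume $s$ is strictly increasing. The data law is $\sum_{i=1}^N\pi_i\mathcal N(\mu_i,\Sigma)$, with $N\ge2$ distinct means and $\Sigma\succ0$. The target is component $y$, and scores are exact.

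**Whitened dynamics.** Define

$$z=(\Sigma+sI)^{-1/2}(x/\gamma-\mu_y),\qquad m_i=(\Sigma+sI)^{-1/2}(\mu_i-\mu_y).$$

Under $p_t(\cdot\mid y)$ the vector $z$ is standard Gaussian. The posterior over components and its mean are

$$q_i=\frac{\pi_ie^{\theta_i}}{Z},\qquad \theta_i=\langle z,m_i\rangle-\tfrac12\|m_i\|^2,\qquad G=\mathbb E_q m,$$

where $Z$ normalizes $q$. In particular $\nabla_zG=\mathrm{Cov}_q(m)$. The guided probability flow ODE becomes [Qiu et al., 2026, App. A.1]

$$\frac{dz}{dt}=\tfrac12(\omega-1)\,\dot s\,(\Sigma+sI)^{-1}G.$$

**Assumption 3.1.** There is $\lambda>0$ such that $\Sigma(\mu_i-\mu_y)=\lambda(\mu_i-\mu_y)$ for all $i$.

This includes the setting of Qiu et al. and every mixture with $\Sigma=\lambda I$. Under this assumption, coordinates orthogonal to the span of the $\mu_i-\mu_y$ do not move, and $z$ denotes the component in that span. When the assumption is not imposed, we set $\lambda=\lambda_{\min}(\Sigma)$.

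**Euler scheme.** Take a grid $T=t_0>\dots>t_n=0$ with steps $\delta_k=t_k-t_{k+1}$. A subscript $k$ denotes evaluation at $t_k$. The update is

$$z_{k+1}=\Phi_k(z_k)=z_k-a_kA_kG_k(z_k), \tag{2}$$

$$a_k=\frac{(\omega_k-1)g_k^2\delta_k}{2(\gamma_k^2\lambda+\sigma_k^2)},\qquad A_k=(\lambda+s_k)(\Sigma+s_kI)^{-1}.$$

Under Assumption 3.1, $A_k=I$. We factor $a_k=w_kh_k$, where

$$1+h_k=\sqrt{\frac{\lambda+s_k}{\lambda+s_{k+1}}}.$$

Thus $h_k$ is the relative step in the noise level, and $w_k$ agrees with $\omega_k-1$ to first order. In Theorems 4.4 and 4.7 we take $w_k>0$. A final stretch with $\omega=1$ consists of identity maps and can be omitted.

**Definition 3.2.** The pushing set $\mathcal S_k$ consists of the states at which $D\Phi_k$ has spectral radius greater than 1. The sampler is *stable on* a set $\mathcal C$ if every trajectory with $z_0\in\mathcal C$ satisfies $z_k\notin\mathcal S_k$ for all $k<n$.

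Write $\langle u,v\rangle_A=u^\top Av$ and $P=\mathbb E_q\|m\|_A^2$. The eigenvalues of $A\,\mathrm{Cov}_q(m)$ lie in $[0,P]$. Hence

$$a_kP_k\le2\quad\Longrightarrow\quad z_k\notin\mathcal S_k. \tag{3}$$

## 4 Stability Analysis of CFG along Trajectories

### 4.1 From All States to Visited States

Stability on a convex set controls the sensitivity of the whole sampler.

**Lemma 4.1.** *(Proof in App. A.1) If the sampler is stable on a convex set $\mathcal C$, then for initial states in $\mathcal C$,*

$$\|x_n-\tilde x_n\|\le\sqrt{\frac{\Lambda}{\gamma^2(T)\Lambda+\sigma^2(T)}}\;\|x_0-\tilde x_0\|,\qquad\Lambda=\lambda_{\max}(\Sigma).$$

*This is the Lipschitz constant of the exact unguided flow. Under Assumption 3.1, each map $z_0\mapsto z_k$ is 1-Lipschitz on $\mathcal C$.*

The global bound extends to non-collinear means at once, but it cannot be improved in general.

**Proposition 4.2.** *(Proof in App. A.1) Under Assumption 3.1, let $\Delta=\max_{i,j}\|\mu_i-\mu_j\|$. Then (1) at time $t_k$ implies $\mathcal S_k=\emptyset$. For $N=2$ and $\omega_k\ge1$ the converse holds.*

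### 4.2 A Diameter-Free Stability Boundary

Assumption 3.1 is in force in this subsection. Let $L=\log(1/\min_i\pi_i)$ and $K=\mathrm{KL}(q\|\pi)\in[0,L]$. Define

$$Q_{w,h}(z,m)=\|z+wG\|^2+2w(2+h)(L-K). \tag{4}$$

For $w=\omega-1$, the vector $-(z+wG)$ is the guided score in whitened coordinates.

**Lemma 4.3.** *(Proof in App. A.2) For $w,h>0$ we have $Q_{w,h}\ge2wP$. Let $(z',m')=(z-whG,(1+h)m)$, and let $P'$ be the value of $P$ at this state. Then*

$$wh\big((1+h)^2P+P'\big)\le4\quad\Longrightarrow\quad Q_{w,h}(z',m')\le Q_{w,h}(z,m).$$

To state the theorem, put

$$\kappa=\max_i\frac{\|\mu_i-\mu_y\|}{\sqrt{\lambda+s(T)}},\qquad \Psi(R)=w_0\Big(1+\frac{h_0}2\Big)L+\frac{(R+w_0\kappa)^2}{4},$$

$$\Gamma_k=\prod_{j<k}\max\left\{1,\ \frac{w_{j+1}^2}{w_j^2},\ \frac{w_{j+1}(1+h_{j+1})}{w_j(1+h_j)}\right\}.$$

The means enter these quantities only through $\kappa$, the signal remaining at the initial noise level, which tends to zero as $s(T)\to\infty$. The factor $\Gamma_k$ records increases in the schedule and the step size.

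**Theorem 4.4.** *(Proof in App. A.3) Let Assumption 3.1 hold, with any dimension, means, grid and schedule.*

*(a) The sampler is stable on the ball $\{\|z_0\|\le R\}$ if*

$$h_k(1+h_k)^2\,\Gamma_k\,\Psi(R)\le1\qquad\text{for all }k<n. \tag{5}$$

*(b) Let $H=\sum_kh_k$ and $\rho\ge0$. The sampler is stable on the polyhedron*

$$\mathcal C_\rho=\{z_0:\langle z_0,\mu_i-\mu_y\rangle\le\rho\|\mu_i-\mu_y\|\text{ for all }i\}$$

*if*

$$h_k(1+h_k)^2\,\Gamma_k\,\big(4\Psi(\rho)+w_0\rho^2H^2\big)\le1\qquad\text{for all }k<n. \tag{6}$$

*In every dimension, $\mathcal C_\rho$ has standard Gaussian measure at least $1-Ne^{-\rho^2/2}$.*

**Proof Sketch.** Initially $Q\le4\Psi$. A bound on $Q$ bounds $P$, and a bound on $P$ at both ends of a step makes $Q$ decrease. We close this loop by increasing the step length continuously from zero. Changing $(w,h)$ between steps costs one factor of the product $\Gamma_k$. For (b), we recenter $Q$ at $z_0$.

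Call $t=\frac12\log(1+s/\lambda)$ *logarithmic time*. For the Ornstein–Uhlenbeck process with $\lambda=1$ used by Qiu et al., this is the original time variable. A uniform grid in logarithmic time has $h_k=e^\delta-1$ and $a_k=(\omega_k-1)\delta$. Therefore $\Gamma_k=1$ for every non-increasing schedule, including their constant, truncated and exponential schedules.

For other smooth coefficients with $g>0$ on a fixed interval $[0,T]$, uniform grids and non-increasing schedules give $\Gamma_k=1+O(\delta)$. Indeed, $w_k/(\omega_k-1)$ and $1+h_k$ are smooth functions of $(t_k,\delta)$ equal to 1 at $\delta=0$, so their consecutive ratios are $1+O(\delta^2)$.

When $h_k$, $\Gamma_k-1$ and $h_k(R+w_0\kappa)^2$ are small, the leading part of (5) is $w_0h_kL\le1$. In the original parameters, to the same order, this reads

$$\omega_0-1\le\omega_{\rm traj}(t):=\frac{2(\gamma^2(t)\lambda+\sigma^2(t))}{g^2(t)\,\delta_t\,L}=\frac{\Delta^2}{8L(\lambda+s(t))}\;\omega_{\rm upper}(t). \tag{7}$$

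Thus (7) is the larger boundary once the squared whitened diameter exceeds $8L$. For smaller diameters, Proposition 4.2 remains available.

**Corollary 4.5.** *(Proof in App. A.4) Use logarithmic time and a constant $\omega\ge2$. Suppose $\Delta^2\ge\lambda$ and take $T=\log(\omega\Delta/\sqrt\lambda)$.*

- ***On a ball:** $O\big((\omega L+R^2)T\big)$ uniform steps give stability on $\{\|z_0\|\le R\}$.*
- ***In any dimension:** $O\big(\omega T(L+T^2\log(N/\varepsilon))\big)$ uniform steps give stability on a convex set of Gaussian measure at least $1-\varepsilon$.*
- ***On all states:** for $N=2$, every grid with all $h_k\le1$ and all pushing sets empty has at least $(\omega-1)(\Delta^2/\lambda-1)/48$ steps.*

### 4.3 Sharpness in a Collinear 3GMM

Both obstructions below already occur in one dimension with three components.

**Theorem 4.6.** *(Proof in App. A.5)*

*(a) Let $0<p\le1/3$, and let $W_p>0$ solve $W_pe^{W_p}=(1-p)/(ep)$. Fix any grid and schedule with $a_kW_p>1$ for some $k$. There is a symmetric 3GMM with smallest weight $p$ whose trajectory from $z_0=0$ enters $\mathcal S_k$.*

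*(b) Let $w\ge4$ and $hw^2\ge1800$. There are an equally weighted collinear 3GMM, a grid with $h_k=h$ and $w\kappa=1$, and a schedule with $w_k\in\{0,w\}$, such that the trajectory from $z_0=0$ enters a pushing set.*

With $L=\log(1/p)$ we have $W_p=L-\log L-1+o(1)$ as $p\to0$. Hence (7) cannot be multiplied by any fixed constant greater than 1.

In (b), take $h=1800/w^2$ with $w$ large. The constant schedule $w$ satisfies (5) for any fixed $R$, while a pointwise smaller schedule is unstable. The dependence on the schedule's history therefore cannot be dropped.

### 4.4 Unaligned and Unequal Covariances

We now drop Assumption 3.1 and allow

$$p^*=\int\mathcal N(\mu,\Sigma)\,\pi(d\mu),\qquad \pi(\{\mu_y\})\ge\pi_y>0,$$

for any probability measure $\pi$. The target is $\mathcal N(\mu_y,\Sigma)$. This includes every mixture $\sum_i\pi_i\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\succeq\Sigma_y$: take $\Sigma=\Sigma_y$ and $\pi=\sum_i\pi_i\mathcal N(\mu_i,\Sigma_i-\Sigma_y)$.

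Section 3 applies with integrals in place of sums, since the factor $e^\theta$ makes all posterior moments finite. Put

$$\kappa_R^2=\sup_{\|z\|\le R}\mathbb E_q\|m\|^2\quad\text{at time }T.$$

This is at most $\pi_y^{-1}\int\|m\|^2e^{R\|m\|-\|m\|^2/2}d\pi$, so $\kappa_R\to0$ as $s(T)\to\infty$ by bounded convergence.

**Theorem 4.7.** *(Proof in App. A.6) There is an absolute constant $c>0$ with the following property. Suppose that $\max_kh_k\le c$, $\sum_kh_k^2\le1$ and $\sum_k|\log(w_{k+1}/w_k)|\le1$. Then the sampler is stable on $\{\|z_0\|\le R\}$ if*

$$h_k\Big(w_0\log\frac1{\pi_y}+\big(R+(1+w_0)\kappa_R\big)^2\Big)\le c\qquad\text{for all }k<n.$$

No global bound like (1) exists in this generality, because such mixtures can have unbounded score Jacobians [Vacher et al., 2025]. For example, take the target $\mathcal N(0,I_2)$ and two equally weighted centered competitors with covariances $\mathrm{diag}(2,1)$ and $\mathrm{diag}(1,2)$. At $z=(r,r)$ with $r\to\infty$, each competitor has posterior probability tending to $1/2$. Their posterior means of $m$ are $re_1/(2+s)$ and $re_2/(2+s)$. So $\mathrm{Cov}_q(m)$ is unbounded, and $\mathcal S_k\ne\emptyset$ whenever $\omega_k>1$.

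## 5 Numerical Illustration

We evaluate the bounds for the equally weighted 3GMM of Qiu et al., with means $0,\pm l$, unit variance, central target, $f=-1$, $g^2=2$ and $T=10$. We take constant guidance, $\delta=0.01$ and $R=3$, which covers 99.7% of initial states. The entries are values of $\omega-1$ obtained from the formulas, without simulation.

| Means | Certified by (1) | Certified by (5) | Origin enters a pushing set, by (12) |
|---|---|---|---|
| $0,\pm5$ | 8.16 | 86 | 217 |
| $0,\pm50$ | 0.0816 | 86 | 217 |

## 6 Conclusion

Along its own trajectories, the guided sampler keeps the posterior variance at the scale of the logarithm of the inverse mixture weights. The resulting stability boundary is free of the diameter, has an asymptotically optimal constant, and holds for non-collinear means.

**Limitations and Future Work.** Our results concern exact scores, a Gaussian target and the scheme (2). They establish stability and do not bound sampling error. We do not claim that the factor $H^2$ in (6) or the constant in Theorem 4.7 is optimal. Some restriction on the covariances is needed: a narrower concentric competitor makes the center a strict local minimum of $p_t(y\mid x)$, where every $\omega>1$ is expansive. Stochastic samplers and multimodal targets remain open.

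## Appendix A: Proofs and Detailed Derivations

### A.1 Proofs of Lemma 4.1 and Proposition 4.2

Put $S_k=\Sigma+s_kI$. The Jacobian $D\Phi_k=I-a_kA_k\mathrm{Cov}_q(m)$ is self-adjoint for $\langle\cdot,\cdot\rangle_{S_k}$, so its operator norm in that inner product equals its spectral radius. Along a stable trajectory, a tangent vector $v_k$ therefore satisfies

$$\|v_{k+1}\|_{S_{k+1}}^2\le\frac{\Lambda+s_{k+1}}{\Lambda+s_k}\|v_{k+1}\|_{S_k}^2\le\frac{\Lambda+s_{k+1}}{\Lambda+s_k}\|v_k\|_{S_k}^2.$$

The corresponding tangent vector in $x$ has length $\gamma_k\|v_k\|_{S_k}$. Multiplying over $k$ and integrating along a segment in $\mathcal C$ proves the first claim of the lemma. Under Assumption 3.1 the Jacobians are symmetric with Euclidean norm at most 1, which proves the second.

For the proposition, (1) is equivalent to $0\le a_k\le8(\lambda+s_k)/\Delta^2$. For a unit vector $u$, the values $\langle u,m_i\rangle$ lie in an interval of length $\Delta/\sqrt{\lambda+s_k}$. Their variance is thus at most $\Delta^2/(4(\lambda+s_k))$, so the eigenvalues of $D\Phi_k$ lie in $[-1,1]$. If $N=2$, the variance bound is attained at a state with posterior $(1/2,1/2)$. ∎

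### A.2 Proof of Lemma 4.3

Primes refer to the new state. Write $\mathbb E,\mathbb E'$ for expectations under $q,q'$, and put

$$\xi=\mathbb E'm-\mathbb Em,\quad \bar P=\mathbb E'\|m\|_A^2,\quad K_+=\mathrm{KL}(q'\|q),\quad K_-=\mathrm{KL}(q\|q'),\quad J=K_++K_-.$$

Both $\xi$ and $\bar P$ use the old means. Cauchy–Schwarz and the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ give

$$\|\xi\|_A^2\le\Big(\sum_i(q_i+q_i')\|m_i\|_A^2\Big)\sum_i\frac{(q_i'-q_i)^2}{q_i+q_i'}\le\tfrac12(P+\bar P)J. \tag{8}$$

This holds for any $A\succ0$, and also with integrals in place of sums. In the rest of this subsection $A=I$.

**Lower bound.** We have $K=\langle z,G\rangle-P/2-\log Z$, and $Z\ge\pi_y\ge e^{-L}$ because $m_y=0$. Hence

$$Y:=\langle z,G\rangle+L-K\ge P/2. \tag{9}$$

Since $\|z+wG\|^2\ge4w\langle z,G\rangle$ and $K\le L$, it follows that $Q_{w,h}\ge4wY\ge2wP$.

**One step.** Let $\beta=1+h$ and $\epsilon=z+wG$. Since $G'=\beta(G+\xi)$, direct substitution gives

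$$z'+wG'=\epsilon+w\beta\xi,\qquad \theta_i'=\beta^2\theta_i-\beta h\langle\epsilon,m_i\rangle.$$

Up to additive constants, $\theta=\log(q/\pi)$ and $\theta'=\log(q'/\pi)$. Therefore

$$(\mathbb E'-\mathbb E)\theta=K'-K-K_+,\qquad(\mathbb E'-\mathbb E)\theta'=K'-K+K_-.$$

Applying $\mathbb E'-\mathbb E$ to the formula for $\theta'$ yields

$$\beta h\langle\epsilon,\xi\rangle=h(2+h)(K'-K)-K_--\beta^2K_+.$$

Insert this into $\|\epsilon+w\beta\xi\|^2-\|\epsilon\|^2$. The terms in $K'-K$ cancel against those in (4), leaving the identity

$$Q_{w,h}(z',m')-Q_{w,h}(z,m)=w^2\beta^2\|\xi\|^2-\frac{2w}h\big(K_-+\beta^2K_+\big). \tag{10}$$

By (8) and $P'=\beta^2\bar P$, the right side is at most

$$\frac{wJ}{2h}\Big(wh(\beta^2P+P')-4\Big).$$

This is nonpositive under the hypothesis. ∎

### A.3 Proof of Theorem 4.4

Expanding (4) gives

$$Q_{w,h}=\|z\|^2+w^2\|G\|^2+2wY+2w(1+h)(L-K). \tag{11}$$

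All four terms are nonnegative. So $Q_{w,h}$ is nondecreasing in $h$. Also, replacing $(w_k,h_k)$ by $(w_{k+1},h_{k+1})$ at a fixed state multiplies it by at most $\Gamma_{k+1}/\Gamma_k$.

At step $k$, abbreviate $w=w_k$, $h=h_k$ and $P=P_k$. For $u\in[0,h]$, consider the partial step $(z_k-wuG_k,(1+u)m_k)$, and let $P(u)$ be its value of $P$. The function

$$\varphi(u)=wu\big((1+u)^2P+P(u)\big)$$

is continuous, and $\varphi(0)=0$. If $\varphi(u)\le4$ implies $\varphi(u)<4$ on $(0,h]$, then $\varphi$ never equals 4. In that case $\varphi(h)<4$, and Lemma 4.3 applies to the full step.

**Part (a).** We prove by induction that

$$Q_{w_k,h_k}(z_k,m_k)\le M:=4\Gamma_k\Psi(R).$$

For $k=0$ this follows from $\|G_0\|\le\kappa$ and $K\ge0$.

Assume it holds at step $k$, so that $2wP\le M$. If $\varphi(u)\le4$, Lemma 4.3 and monotonicity in $h$ give

$$2wP(u)\le Q_{w,u}(z_k,m_k)\le M.$$

Then, by (5),

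$$\varphi(u)\le\tfrac12h\big((1+h)^2+1\big)M<h(1+h)^2M\le4.$$

Thus the full step does not increase $Q_{w,h}$, and changing parameters completes the induction. Finally $a_kP_k\le hM/2\le2$, and (3) applies.

**Part (b).** Define $\tilde Q$ by replacing $\|z\|^2$ in (11) with $\|z-z_0\|^2$. It has the same behavior under changes of $(w,h)$, and $\tilde Q\ge wP$ by (9). Each $m_{k,i}$ is a positive multiple of $\mu_i-\mu_y$, so for $z_0\in\mathcal C_\rho$,

$$\langle z_0,G_k\rangle\le\rho\,\mathbb E_q\|m\|\le\rho\sqrt{P_k}.$$

Write $\tilde Q_k=\tilde Q_{w_k,h_k}(z_k,m_k)$. We claim that

$$\sqrt{\tilde Q_k}\le\sqrt{\Gamma_k}\Big(2\sqrt{\Psi(\rho)}+\rho\sqrt{w_0}\sum_{j<k}h_j\Big).$$

For $k=0$ this holds because

$$\tilde Q_0\le w_0^2\kappa^2+2w_0\rho\kappa+2w_0(2+h_0)L\le4\Psi(\rho).$$

Assume the claim at step $k$, and put $M=(\sqrt{\tilde Q_k}+h\rho\sqrt w)^2$. Since $w_k\le w_0\Gamma_k$,

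$$\sqrt M\le\sqrt{\Gamma_k}\Big(2\sqrt{\Psi(\rho)}+\rho\sqrt{w_0}\sum_{j\le k}h_j\Big).$$

Hence $M\le2\Gamma_k(4\Psi(\rho)+w_0\rho^2H^2)$, and (6) gives $h(1+h)^2M\le2$.

We have $\tilde Q=Q-2\langle z,z_0\rangle+\|z_0\|^2$. If $\varphi(u)\le4$, Lemma 4.3 therefore bounds $\tilde Q_{w,u}$ after the partial step by

$$\tilde Q_k+2wu\langle z_0,G_k\rangle\le\tilde Q_k+2h\rho\sqrt{w\tilde Q_k}\le M.$$

So both $wP$ and $wP(u)$ are at most $M$, and $\varphi(u)<2h(1+h)^2M\le4$. The bound $M$ thus holds after the full step, and changing parameters proves the claim for $k+1$. Moreover $a_kP_k\le hM\le2$, so (3) applies.

The measure of $\mathcal C_\rho$ follows from the Gaussian tail bound and a union bound. ∎

### A.4 Proof of Corollary 4.5

On a uniform grid with $\delta\le1$ we have $\Gamma_k=1$, $w_k\le\omega-1$, $\kappa\le1/\omega$, $h_k\le2\delta$ and $H\le2T$. Also $L,T\ge\log2$. The first claim follows from (5). The second follows from (6) with $\rho^2=2\log(N/\varepsilon)$.

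For the third, put $b_k^2=\Delta^2/(\lambda+s_k)$. Proposition 4.2 forces $w_kh_kb_k^2\le8$. Since $h_k\le1$,

$$w_k=(\omega-1)\frac{\log(1+h_k)}{h_k}\ge\frac{\omega-1}2.$$

It follows that $b_{k+1}^2-b_k^2=h_k(2+h_k)b_k^2\le48/(\omega-1)$. Sum over $k$, using $b_0^2\le1$ and $b_n^2=\Delta^2/\lambda$. ∎

### A.5 Proof of Theorem 4.6

**Part (a).** We use the symmetric example of Wu et al. [2024] and Qiu et al. [2026], with unequal weights. Give the target at 0 weight $p$, and give each mean $\pm l$ weight $(1-p)/2$. By symmetry every step fixes $z=0$. With $x=l^2/(2(\lambda+s_k))$,

$$\Phi_k'(0)=1-a_k\,\frac{2x}{1+pe^x/(1-p)}. \tag{12}$$

Choose $l$ so that $x=1+W_p$. Then $pe^x/(1-p)=1/W_p$, and $\Phi_k'(0)=1-2a_kW_p<-1$. This choice of $l$ does not involve $s(T)$, so the example persists with arbitrarily small $\kappa$.

**Part (b).** The construction exploits the $\sqrt w$ displacement found by Chidambaram et al. [2024]. Let the whitened means be $-b_k$, $0$ and $\varepsilon b_k$, where $b_k=(1+h)^k/w$ and the target is at 0. Let $j$ be the first index with $b_j\ge w^{-1/2}$, and use guidance $w$ for $k<j$.

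First take $\varepsilon=0$, and let $q_-$ be the posterior weight of the left component. Then

$$z_{k+1}=z_k+w(b_{k+1}-b_k)q_-,$$

so $0\le z_k\le wb_k$. For $k<j$ the left exponent satisfies $\theta_-=-z_kb_k-b_k^2/2\ge-3/2$. Hence $q_-\ge1/(1+2e^{3/2})>1/10$, and

$$z_j>\frac{\sqrt w-1}{10}\ge\frac{\sqrt w}{20}.$$

By continuity, $z_j(\varepsilon)>\sqrt w/20$ on an interval $[0,\varepsilon_0]$ with $0<\varepsilon_0\le1$.

Switch guidance off for $j\le k<r$, so that $z_r=z_j(\varepsilon)$. For large $r$, the intermediate value theorem gives $\varepsilon\in(0,\varepsilon_0)$ with $\varepsilon b_r=2z_j(\varepsilon)$. At step $r$ the target and the right component both have exponent 0, and the left exponent is negative. Each of the first two thus has posterior weight at least $1/3$, so

$$\mathrm{Var}_q(m)\ge\frac{(2z_r)^2}9>\frac w{900}.$$

Setting $w_r=w$ gives $\Phi_r'(z_r)<1-hw^2/900\le-1$.

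These whitened means are realized by $n=r+1$, the grid $\lambda+s_k=\lambda(1+h)^{2(n-k)}$, and the means $-l,0,\varepsilon l$ with $l=\sqrt{\lambda+s_0}/w$. ∎

### A.6 Proof of Theorem 4.7

All implied constants are absolute. Let $U=\log(Z/\pi_y)\ge0$, so that $\nabla U=G$. Define

$$v=z-wG,\qquad V=U+\frac{\|z\|^2}{2w},\qquad \mathcal E=P+\frac{\|v\|_A^2}{2w}+2U+C_0V,$$

where the absolute constant $C_0\ge1$ is chosen below. With $\xi,\bar P,J$ as in App. A.2, put

$$D=P+w\|G\|_A^2,\qquad F=D+\frac{\|z\|^2}w,\qquad \eta=w\|\xi\|_A^2+h^2F.$$

Since $0\prec A\preceq I$, we have $F\le6\mathcal E$. The norms $\|z\|_A$, $w\|G\|_A$ and $\|v\|_A$ are all $O(\sqrt{wF})$, and $h\sqrt{wF}\,\|\xi\|_A\le\eta$.

One step sends $z$ to $z'=z-whAG$ and $m$ to $Bm$, where

$$B^{-2}=I-\big(1-(1+h)^{-2}\big)A,\qquad A'=(1+h)^{-2}AB^2.$$

These matrices commute. For $h$ below an absolute constant, eigenvalue by eigenvalue,

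$$B=I+hA+O(h^2A),\qquad A'=A-2h(A-A^2)+O(h^2A). \tag{13}$$

**Step 1: the second moment.** From (13),

$$\theta'-\theta=h\langle v+e,m\rangle_A-h\|m\|_A^2+O(h^2\|m\|_A^2), \tag{14}$$

where $e=[(hA)^{-1}(B-I)-I]z-w(B-I)G$ satisfies $\|e\|_A=O(h\sqrt{wF})$. Since $J=(\mathbb E'-\mathbb E)(\theta'-\theta)$,

$$J/h=\langle v+e,\xi\rangle_A-(\bar P-P)+O\big(h(P+\bar P)\big).$$

As $J\ge0$ and $h$ is small, this first gives $\bar P=O(P+\sqrt{wF}\|\xi\|_A)$, and hence $h\bar P=O(hD+\eta)$. Also $P'=(1+O(h))\bar P$. Substituting back,

$$P'-P=-J/h+\langle v,\xi\rangle_A+O(hD+\eta). \tag{15}$$

**Step 2: the potentials.** We have $U'-U=\mathbb E(\theta'-\theta)+\mathrm{KL}(q\|q')$. By (14),

$$U'-U\le h\langle v,G\rangle_A-hP+J+O(\eta). \tag{16}$$

Moreover $(\|z'\|^2-\|z\|^2)/(2w)=-h\langle z,G\rangle_A+O(\eta)$. Adding the two relations gives

$$V'-V\le-hD+J+O(\eta). \tag{17}$$

**Step 3: the quadratic term.** Since $G'=B(G+\xi)$,

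$$v'-v=-w\xi-2whAG+e',\qquad\|e'\|_A=O\big(h^2w\|G\|_A+hw\|\xi\|_A\big).$$

Thus $\|v'-v\|_A^2=O(w\eta)$ and $\langle v,e'\rangle_A=O(w\eta)$. Replacing $A'$ by $A$ in $\langle v,v'-v\rangle_{A'}$ also costs $O(w\eta)$. Expanding the square and using (13),

$$\frac{\|v'\|_{A'}^2-\|v\|_A^2}{2w}=-\langle v,\xi\rangle_A-2h\langle v,G\rangle_{A^2}-\frac hw\|v\|_{A-A^2}^2+O(\eta). \tag{18}$$

**Step 4: one-step energy bound.** Add (15), (18), twice (16), and $C_0$ times (17). The terms $\langle v,\xi\rangle_A$ cancel. Because $A-A^2\succeq0$, the other terms containing $v$ satisfy

$$2h\langle v,G\rangle_{A-A^2}-\frac hw\|v\|^2_{A-A^2}\le hw\|G\|^2_{A-A^2}\le hD.$$

The positive multiples of $hD$ have coefficients independent of $C_0$. Choose $C_0$ so that $-C_0hD$ absorbs them. Then, for an absolute $C_1\ge1$,

$$\mathcal E'\le(1+C_1h^2)\mathcal E-J/h+C_1J+C_1w\|\xi\|_A^2.$$

Put $c_1=1/(2C_1)$ and assume $h\le c_1$. For small $h$ we have $\bar P\le2P'$, so (8) gives $\|\xi\|_A^2\le(P+P')J$. Consequently,

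$$wh(P+P')\le c_1\quad\Longrightarrow\quad\mathcal E'\le(1+C_1h^2)\mathcal E\le2\mathcal E. \tag{19}$$

Suppose now that $wh\mathcal E<c_1/3$, and apply (19) to partial steps of relative length $u\le h$. Whenever $wu(P+P(u))\le c_1$, the inequality $P\le\mathcal E$ at both ends gives

$$wu(P+P(u))\le3wu\mathcal E<c_1.$$

By the continuity argument of App. A.3, the conclusion of (19) holds for the full step.

**Step 5: iteration.** At a fixed state,

$$|w\,\partial_w\mathcal E|\le F/2+\mathcal E\le4\mathcal E.$$

All changes of $w$ together therefore multiply $\mathcal E$ by at most $e^4$, and $w_k\le ew_0$. All steps together multiply it by at most $e^{C_1}$, since $\sum_kh_k^2\le1$.

Initially $P\le\kappa_R^2$ and $\|G\|\le\kappa_R$ throughout the ball. Since $U(0)\le\log(1/\pi_y)$ and $\nabla U=G$, we get $U(z_0)\le\log(1/\pi_y)+R\kappa_R$. Hence

$$w_0\mathcal E_0=O\Big(w_0\log\frac1{\pi_y}+\big(R+(1+w_0)\kappa_R\big)^2\Big).$$

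For a small enough absolute $c$, induction on $k$ gives

$$w_kh_k\mathcal E_k\le e^{5+C_1}h_kw_0\mathcal E_0<c_1/3.$$

In particular $a_kP_k<2$ at every step, and (3) completes the proof. ∎
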